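# Learning to Control Volatility from Data with Jumps: Realizability and Coverage Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-sample guarantees for model-free reinforcement learning in general diffusion models have so far required that the action leave the volatility unchanged. This excludes portfolio selection and other problems with a fully nonlinear Hamilton–Jacobi–Bellman equation. We treat controlled volatility in any dimension, using off-policy data that are sampled discretely and contaminated by jumps. We propose the Realized-Variation Tournament (RVT) algorithm. Suppose that a finite class $\Theta$ contains the optimal value function and its $q$-function, and that the data have coverage coefficient $C$. From $N$ episodes of length $T$, RVT finds a policy whose loss is of order $e^{2B^2T}\sqrt{C\log|\Theta|/N}$, plus a term that vanishes with the sampling step. Here $B$ bounds the ratio of the unknown drift to the volatility. No ellipticity, Bellman completeness or model class is required, although the corresponding statement is false for Markov decision processes. A lower bound matches this rate up to a power of $B\sqrt T$, so the constant $2$ in the exponent is sharp. When the jumps belong to the control problem itself, we show that learning remains possible under an additional coverage condition at the jumps, and is impossible in general without it.

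## 1 Introduction

Reinforcement learning (RL) in continuous time aims to control a stochastic differential equation (SDE) with unknown coefficients. A model-free method does not fit these coefficients. It is given a class of candidate value functions and uses the data to select one. The basic statistical question is whether a sample size proportional to the complexity of the class is enough, as it is in regression, when the class is only known to contain the truth.

Doya (2000) and Jia and Zhou (2022, 2023) developed temporal-difference (TD) methods for this problem. Jiang, Kim, Quintos and Wang (2024) considered data with jumps, where the object of interest is the latent diffusion. They replaced the squared TD error by a bipower variation, which removes the jump variation from the loss, and applied the method to portfolio selection. They left open how to remove the bias that remains because jumps displace the state. There is also a second bias, identified by Jia and Zhou (2022) for the squared TD error. Such losses measure the quadratic variation of a candidate, which need not be smallest at the true value function. In the linear example of Jiang et al., the value function for zero running reward has parameter $0$, whereas the loss is minimized at $-3/2$.

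However, portfolio selection raises a deeper difficulty, because the action controls the volatility. The Hamilton–Jacobi–Bellman (HJB) equation is then fully nonlinear. Different policies can induce mutually singular laws on paths, so data from one policy cannot be reweighted to represent another. Discrete-time theory offers no remedy. Confirming a conjecture of Chen and Jiang (2019), Foster et al. (2022) proved that a correct value class (*realizability*) and well-spread data (*coverage*) do not suffice for learning in Markov decision processes.

In this paper, we show that these two conditions do suffice for diffusions observed at high frequency, even with controlled volatility and jump noise. The volatility can be measured almost exactly at each visited state. The drift cannot, but Girsanov's theorem limits the harm that a wrong drift can do. The RVT algorithm compares candidates in pairs and tests only the part of their disagreement that no admissible drift could explain. Theorem 1 gives its error bound for the latent diffusion. Theorem 2 covers control of the full jump-diffusion. Theorem 3 shows that the rate in Theorem 1 is optimal and that the additional assumption of Theorem 2 cannot be dropped.

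The closest earlier result is due to Mou (2026), who builds on Mou (2025) and obtains off-policy oracle inequalities without Bellman completeness. That work assumes convex classes and a uniformly elliptic covariance that does not depend on the action. Yao et al. (2026) make the same assumption on the covariance and use linear features. Ma et al. (2026) take the volatility as known, allow it to be controlled in dimension one, and describe the multidimensional fully nonlinear case as open even for known volatility. Controlled volatility has also been treated in linear-quadratic models (Huang, Jia and Zhou, 2024). Fully nonlinear equations have been treated when one has a simulator and can evaluate the nonlinearity (Jia, Ouyang, Pham and Zhou, 2026). Gao, Li and Zhou (2024) extend the martingale characterization of $q$-learning to jump-diffusions. Our results answer the statistical question for controlled volatility and general classes. They do not give an efficient optimization method, which Mou (2026) does provide in the action-independent case.

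Several ingredients come from earlier work. Pairwise tournaments were brought to RL by Xie and Jiang (2021), under a bound on transition densities that diverges for a diffusion as the sampling step shrinks. Quadratically penalized tests of a TD error go back to Antos, Szepesvári and Munos (2008). Truncation of increments is due to Mancini (2009), and Zhu (2024) combines second moments of increments with Hessians of candidates. Absorbing a gradient term by a change of measure is standard for backward SDEs (El Karoui, Peng and Quenez, 1997). Our lower bound uses the hidden subset of Foster et al. (2022) and the aggregated dynamics of Jia, Rakhlin, Sekhari and Wei (2024).

Section 2 describes the model and the data. Section 3 presents the algorithm and the three theorems. Section 4 concludes, and Appendix A contains the proofs.

## 2 Model Setup

Fix a horizon $T$ and a Borel action space $\mathcal A$, and write $z=(t,x,a)\in[0,T]\times\mathbb R^d\times\mathcal A$. The transpose is denoted by $\dagger$, and matrices carry the Frobenius norm unless stated otherwise. The latent state follows

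$$dX_t=b(t,X_t,a_t)\,dt+\sigma(t,X_t,a_t)\,dW_t,\qquad X_0\sim p_0,$$

where $W$ is a $d'$-dimensional Brownian motion and $p_0$ has a finite mean. Put $\Sigma=\sigma\sigma^\dagger$ and

$$\mathcal LJ=\partial_tJ+b\cdot\nabla J+\tfrac12\operatorname{tr}(\Sigma\nabla^2J).$$

A policy is a progressively measurable process $\pi_t$ of distributions on $\mathcal A$. For a function $f(z)$, write $\bar f_t=\int f(t,X_t,a)\pi_t(da)$. Under $\pi$, the state is a continuous semimartingale with drift $\bar b_t$ and covariance rate $\bar\Sigma_t$, as in Wang, Zariphopoulou and Zhou (2020). The objective is

$$V(\pi)=E\Big[\int_0^T\big(\bar r_t-\Omega(t,X_t,\pi_t)\big)dt+h(X_T)\Big].$$

The terminal reward $h$ and the penalty $\Omega$ are known, while $b,\sigma,r$ and $p_0$ are not. The choice $\Omega=0$ gives classical control, and negative entropy gives exploratory control. A penalty that is zero at a prescribed policy and infinite elsewhere gives policy evaluation.

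The data consist of independent episodes. Each episode contains a fixed number of non-overlapping *blocks* $I_i=[t_i,t_i+2\tau]\subset[0,T]$, whose times are chosen before the episode starts. There are $n$ blocks in total. The state $x_i$ and action $a_i$ at time $t_i$ may depend arbitrarily on the past of the episode. Within a block the action is held fixed. With $z_t=(t,X_t,a_i)$, the observed state and cumulative reward satisfy

$$dX_t=b(z_t)\,dt+\sigma(z_t)\,dW_t+dX^J_t,\qquad dR_t=r(z_t)\,dt+\varsigma_t\cdot dW_t. \tag{1}$$

Here $X^J$ is the sum of its jumps, and the reward noise $\varsigma$ is progressively measurable and may vanish. We observe $(X,R)$ on each block with step $\Delta=\tau/m$, where $m$ is an integer and $\tau\le1$.

Let $N=2\tau n/T$ be the amount of data, measured in full episodes. Define the data measure $\mu$ and the occupation measure $\mu^\pi$ by

$$\int f\,d\mu=\frac1N\,E\sum_{i=1}^n\int_{I_i}f(z_t)\,dt,\qquad \int f\,d\mu^\pi=E\int_0^T\bar f_t\,dt.$$

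Both have mass $T$, and we write $\|f\|_\mu^2=\int f^2d\mu$. The setup includes $N$ complete trajectories, as well as $n$ independent short records.

**Assumption 1.** There are constants $B,K,\lambda$ and $\alpha\in[0,1)$ with the following properties.

(i) The reward $r$ is bounded and measurable. The drift is $b=b_0+\sigma\rho$, where $b_0$ is known, $\rho$ is measurable, and $|\rho|\le B$ with $B$ known.

(ii) The functions $b_0$ and $\sigma$ are bounded by $K$ and are $K$-Lipschitz in $(t,x)$.

(iii) The jumps of $X^J$ have a predictable compensator $\nu_t(dy)\,dt$ with $\int(1\wedge|y|^\alpha)\,\nu_t(dy)\le\lambda$.

In finance, $\rho$ is the market price of risk, so (i) bounds the Sharpe ratio. The drift condition also holds, with $b_0=0$, whenever $b$ is bounded and $\Sigma$ is uniformly elliptic. In general $\Sigma$ may be singular. The jumps may have infinite activity and may depend on the whole past.

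A *candidate* $\theta$ consists of a value function $J^\theta(t,x)$, a $q$-function $q^\theta(z)$ in the sense of Jia and Zhou (2023), and a feedback policy $\pi^\theta(t,x)$. For a distribution $p$ on $\mathcal A$, define

$$A^\theta(t,x,p)=\int q^\theta(t,x,a)\,p(da)-\Omega(t,x,p).$$

Define also

$$\kappa^\theta=\partial_tJ^\theta+b_0\cdot\nabla J^\theta+\tfrac12\operatorname{tr}(\Sigma\nabla^2J^\theta)-q^\theta.$$

**Assumption 2.** The class $\Theta$ is finite, and every $\theta\in\Theta$ satisfies the following.

(i) $J^\theta(T,\cdot)=h$, and $A^\theta(t,x,p)\le0$ with equality at $p=\pi^\theta(t,x)$.

(ii) The feedback $\pi^\theta$ admits a weak solution from every starting point $(s,x)$. We fix one, measurably in $(s,x)$, and denote its occupation measure on $[s,T]$ by $\mu^\theta_{s,x}$.

(iii) $\partial_tJ^\theta$, $\nabla J^\theta$, $\nabla^2J^\theta$ and $q^\theta$ are bounded by $K$ and are $K$-Lipschitz in $(t,x)$.

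(iv) A known constant $S$ bounds $|\varsigma|$, $\sqrt T\,|\kappa^\theta|$ and $\sup\|\sigma\|_{\rm op}\cdot\sup|\nabla J^\theta|$.

For $\Omega=0$, condition (i) says that $\max_aq^\theta=0$ and that $\pi^\theta$ is greedy. The *HJB residual* of a candidate is

$$e^\theta=\mathcal LJ^\theta+r-q^\theta=\kappa^\theta+\rho\cdot\sigma^\dagger\nabla J^\theta+r. \tag{2}$$

By Itô's formula, every policy satisfies

$$V(\pi)=EJ^\theta(0,X_0)+E\int_0^T\big(A^\theta(t,X_t,\pi_t)+\bar e^\theta_t\big)dt. \tag{3}$$

The same identity holds from any starting point. Hence, if $e^\theta\equiv0$, then $J^\theta$ is the optimal value function and $\pi^\theta$ is optimal. We call $\Theta$ *realizable* if it contains such a candidate.

**Assumption 3.** There is a constant $C$ such that $\mu^\pi\le C\mu$ for every policy $\pi$ that follows $\pi^\theta$ up to a deterministic time $s\in[0,T]$ and $\pi^{\theta'}$ afterwards, where $\theta,\theta'\in\Theta$.

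This is the usual concentrability condition, restricted to candidate policies with one switch. It concerns the state and action at one time only, so it is compatible with singular path laws.

For example, suppose that $\Sigma$ is uniformly elliptic, $\alpha=0$, and $p_0$ has a Lipschitz log-density. Let $\Omega$ be the entropy penalty on an action set of finite volume. Let the data be complete trajectories from $p_0$ with independent uniform actions. A diffusion with bounded measurable drift and bounded, uniformly elliptic covariance that is Lipschitz in $x$ has two-sided Gaussian density bounds (Menozzi, Pesce and Zhang, 2021). The policies in Assumption 3 therefore have state-action densities at most a constant times $p_0(x)$. The data paths that have not yet jumped have state-action density at least a constant times $e^{-\lambda T}p_0(x)$. Thus Assumption 3 holds with $C$ independent of $|\Theta|$, $N$ and $\Delta$, however $\sigma$ depends on the action. This $C$ may depend on $d$.

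## 3 Theoretical Analysis of the Algorithm

We first explain the test on which RVT is based, and then construct it from the data. Throughout, $c,c_1,c_2$ are positive absolute constants. The symbol $K'$ denotes a constant that depends only on $K,S,B,T,\lambda$ and the truncation exponent $\varpi$ introduced below. Both $c$ and $K'$ may change from line to line.

### 3.1 Continuous Dynamics

The mean square of the residual (2) cannot be estimated directly, because a short record says almost nothing about the drift at the visited state. The same record does determine $\Sigma$, and hence $\kappa^\theta$. For two candidates, put $w=J^\theta-J^{\theta'}$ and

$$\kappa^{\theta,\theta'}=\kappa^\theta-\kappa^{\theta'},\qquad u^{\theta,\theta'}=B|\sigma^\dagger\nabla w|,\qquad \varphi^{\theta,\theta'}=\operatorname{sgn}(\kappa^{\theta,\theta'})\big(|\kappa^{\theta,\theta'}|-u^{\theta,\theta'}\big)_+ . \tag{4}$$

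The unknown drift contributes at most $u^{\theta,\theta'}$ to $|e^\theta-e^{\theta'}|$. Therefore

$$\varphi^{\theta,\theta'}\,(e^\theta-e^{\theta'})\ge(\varphi^{\theta,\theta'})^2, \tag{5}$$

$$\big|\mathcal Lw-(q^\theta-q^{\theta'})-\varphi^{\theta,\theta'}\big|\le2B|\sigma^\dagger\nabla w|. \tag{6}$$

Suppose that $\theta'$ is correct. By (5), testing the TD error of $\theta$ against $\varphi^{\theta,\theta'}$ exposes $\theta$ unless $\varphi^{\theta,\theta'}$ is small. A surviving candidate may still have a large residual. However, (6) shows that the undetected part is a gradient term, which a change of drift of size $2B$ removes. The Hessian of $w$ never has to be bounded in terms of its gradient, and this is why controlled volatility causes no difficulty.

### 3.2 Dynamics with Jump Noise

Fix $\varpi\in(0,1/2)$ and put $v=\Delta^\varpi$. Let $\omega(t)=e^{-\gamma(T-t)}$ and $\omega_i=\omega(t_i)$. We take $\gamma=0$ in this subsection. The RVT algorithm has four steps, in which all known functions are evaluated at $z_i=(t_i,x_i,a_i)$.

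1. Project the $2m$ increments of $X$ in block $i$ onto the ball of radius $v$, and call the results $\xi_{i,1},\dots,\xi_{i,2m}$. From the first half of the block, compute $\hat\Sigma_i=\tau^{-1}\sum_{l\le m}\xi_{i,l}\xi_{i,l}^\dagger$.

2. Define $\hat\kappa_i^\theta$ by substituting $\hat\Sigma_i$ for $\Sigma$ in $\kappa^\theta$ and clipping the result to $[-S/\sqrt T,S/\sqrt T]$. Put $\hat u_i^{\theta,\theta'}=B(\nabla w^\dagger\hat\Sigma_i\nabla w)^{1/2}$. Define $\hat\kappa_i^{\theta,\theta'}$ and $\hat\varphi_i^{\theta,\theta'}$ from these quantities as in (4).

3. From the second half $I_i^+=[t_i+\tau,t_i+2\tau]$, compute the filtered TD error
$$\delta_i^\theta=\hat\kappa_i^\theta+\Big(\frac1\tau\sum_{l>m}\xi_{i,l}-b_0\Big)\cdot\nabla J^\theta+\frac{R_{t_i+2\tau}-R_{t_i+\tau}}\tau . \tag{7}$$

4. Return $\hat\theta\in\arg\min_\theta\max_{\theta'}\mathcal E(\theta,\theta')$, where
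$$\mathcal E(\theta,\theta')=\frac\tau N\sum_{i=1}^n\omega_i\Big[\hat\varphi_i^{\theta,\theta'}\delta_i^\theta-\tfrac12\big(\hat\varphi_i^{\theta,\theta'}\big)^2\Big].$$

Like bipower variation, the score multiplies quantities from adjacent intervals. Here the purpose is to fix the test function before the noise in the TD error is generated. Set

$$\Gamma=\int_0^Te^{4B^2t}dt,\qquad \eta^2=\tau+\frac{d'}m+\frac{v^{2-\alpha}}\tau+v^{2-2\alpha}.$$

**Theorem 1.** *Suppose that the data follow (1) and that Assumptions 1–3 hold. Fix any $\theta^\circ\in\Theta$ and let*

$$\varepsilon=S\sqrt{\frac{\log(2|\Theta|)}N}+\|e^{\theta^\circ}\|_\mu+K'\eta .$$

*(a) For every policy $\pi$ with $\mu^\pi\le C\mu$,*

$$V(\pi)-E\,V(\pi^{\hat\theta})\le c\sqrt{C\Gamma}\;\varepsilon .$$

*If $e^{\theta^\circ}\equiv0$, this holds for every policy $\pi$.*

*(b) If $p$ is the law of the latent state at a time $s$ under any candidate policy, then*

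$$E\,\big\|J^{\hat\theta}(s,\cdot)-J^{\theta^\circ}(s,\cdot)\big\|^2_{L^2(p)}\le c\,C\Gamma\varepsilon^2 .$$

Take $\tau\asymp\sqrt\Delta$ and $1/(4-2\alpha)<\varpi<1/2$. Then $\eta^2$ is at most a constant times $d'\Delta^{1/2}+\Delta^{\varpi(2-\alpha)-1/2}$, which tends to zero polynomially. For a realizable class and a fine grid, the loss is thus of order $S\sqrt{C\Gamma\log(2|\Theta|)/N}$. This term has no explicit dependence on the dimension, and the jumps affect it only through $C$. Part (b) shows that both biases described in the introduction disappear.

The residual term makes the theorem applicable to infinite classes. One runs RVT on a net for the supremum norm of $(\partial_tJ,\nabla J,\nabla^2J,q)$, and a net of radius $\epsilon$ adds at most $K'\epsilon$ to the residual. For a bounded Lipschitz family with $l$ parameters, the statistical error is of order $\sqrt{l\log N/N}$.

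### 3.3 Jumps as Part of the Control Problem

We now suppose that the jumps also occur when the learned policy is used. Let $\nu_t=\nu(z_t,\cdot)$ for an unknown kernel $\nu$ of total mass at most $\lambda$, so that $\alpha=0$. Under a policy, jumps have compensator $\bar\nu_t(dy)\,dt$. The generator becomes $\mathcal L+\mathcal I$, where

$$\mathcal IJ(z)=\int\big(J(t,x+y)-J(t,x)\big)\,\nu(z,dy).$$

Values and occupation measures now refer to this jump-diffusion, and the residual (2) gains the term $\mathcal IJ^\theta$. Identity (3) is unchanged. We replace (7) by the ordinary TD error

$$\delta_i^\theta=\frac1\tau\Big[J^\theta(t,X_t)+R_t\Big]_{t=t_i+\tau}^{t=t_i+2\tau}-q^\theta(z_i). \tag{8}$$

**Assumption 4.** There is a constant $C'>0$ such that every $\theta\in\Theta$ satisfies the following.

(i) $(\lambda\sqrt T+1/\sqrt T)\sup|J^\theta|\le S$.

(ii) $\displaystyle\iint\big(\mu^\theta_{t,x}+\mu^\theta_{t,x+y}\big)\,\nu(z,dy)\,\mu(dz)\le C'\mu$.

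Condition (ii) asks the data to cover a candidate policy when it is restarted just before or just after a recorded jump.

**Theorem 2.** *Suppose that Assumptions 1–4 hold for the jump-diffusion, with $\lambda>0$. Run RVT with the TD error (8) and $\gamma=4B^2+c_2\lambda C'$, where $c_2$ is a sufficiently large absolute constant, and let $\gamma\tau\le1/4$. Then both conclusions of Theorem 1 hold for the jump-diffusion, with $\varepsilon$ replaced by $e^{\gamma T/2}\varepsilon$.*

### 3.4 Optimality Analysis

The factor $\sqrt\Gamma$ comes from a change of measure, and one might suspect that it is an artifact of the proof. The next theorem shows that it is not. An algorithm may be randomized and may output any nonanticipating rule for choosing actions from the history of the state.

**Theorem 3.** *Let $T=K=S=1$, $d=4$, $\Omega=0$ and $|\mathcal A|=2$, and let $N$ and $1/(2\tau)$ be integers. The following statements hold even if the blocks are observed continuously.*

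*(a) Let $B\ge2$, $C\ge12B^2$ and $k\ge1$, and let $N$ be sufficiently large. There is a class with $|\Theta|=2^k$ such that, for all sufficiently small $\tau$, the output $\hat\pi$ of any algorithm satisfies*

$$\sup_\pi V(\pi)-E\,V(\hat\pi)\ge c\,B^{-4}e^{2B^2}\sqrt{\frac{C\log|\Theta|}N}$$

*in some realizable model without jumps that satisfies Assumptions 1–3.*

*(b) In the setting of Section 3.3, let $B=0$, $\lambda=1$ and $C=12$. There is a class with $|\Theta|=2$ such that, for every $N$ and all sufficiently small $\tau$, the output of any algorithm satisfies*

$$\sup_\pi V(\pi)-E\,V(\hat\pi)\ge c$$

*in some realizable model that satisfies Assumptions 1–3 and 4(i).*

Since $\sqrt\Gamma\le e^{2B^2}/(2B)$ when $T=1$, part (a) matches the statistical term of Theorem 1 up to a factor of order $B^3$. Part (b) separates the two treatments of jumps. Realizability and coverage suffice for the latent diffusion, but not for the full jump-diffusion. Both constructions use noisy rewards and independent short records, the continuous-time counterpart of the transition samples used in offline RL.

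## 4 Conclusion

We have shown that a controlled diffusion can be learned from off-policy data with jumps under realizability and coverage, with no restriction on how the action enters the volatility. The number of episodes needed to reach a small loss $\epsilon$ is $Ce^{4B^2T}\log|\Theta|/\epsilon^2$, up to the reward scale and a power of $B^2T$. High-frequency observation reveals the second-order part of the HJB equation, and a change of measure controls the first-order part. Jumps admit neither treatment, so they must be filtered out or covered by the data.

Several questions remain. RVT compares all pairs of candidates, and an efficient version for large parametric classes is not known. We assume bounded coefficients, and we have not optimized the discretization term $\eta$ or the exponent in Theorem 2. We also do not know whether complete trajectories permit a smaller exponent than short records do.

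## Appendix A: Proofs

We prove Theorems 1 and 2 together. For Theorem 1, set $\mathcal I=0$ and $\gamma=0$. Put $\beta=2B$, and abbreviate the superscript $\theta^\circ$ to $\circ$. Define

$$w^\theta=J^\theta-J^\circ,\qquad\varphi^\theta=\varphi^{\theta,\theta^\circ},\qquad\chi^\theta=\varphi^\theta+\mathcal Iw^\theta,\qquad\|f\|_\omega^2=\int\omega f^2d\mu.$$

Since $\gamma\tau\le1/4$, we have $\omega_i\le\omega\le2\omega_i$ on $I_i$. We begin with three standard facts.

**Lemma 4.** *Let $s>0$.*

*(a) If $M$ is a square-integrable martingale with $M_0=0$ and jumps bounded by $1/s$, then $E\exp(sM_T-s^2\langle M\rangle_T)\le1$.*

*(b) If $Y$ is a sum of independent variables with values in $[0,1/s]$, then $Ee^{s(EY/2-Y)}\le1$ and $Ee^{s(Y-2EY)}\le1$.*

*(c) If $Ee^{sY_j}\le1$ for $j=1,\dots,p$, then $E\max_jY_j\le s^{-1}\log p$.*

**Proof.** Part (a) is the exponential supermartingale bound behind Bernstein's inequality (see van de Geer, 1995), combined with $e^y-1-y\le y^2$ for $|y|\le1$. Part (b) follows from $e^{-y}\le1-y/2$ and $e^y\le1+2y$ on $[0,1]$. Part (c) follows from Jensen's inequality. ∎

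The next lemma collects all effects of sampling and truncation. For the TD error (7), put

$$M_i^\theta=\int_{I_i^+}\big(\sigma(z_t)^\dagger\nabla J^\theta(t_i,x_i)+\varsigma_t\big)\cdot dW_t .$$

For (8), let $M_i^\theta$ be the increment over $I_i^+$ of the martingale part of $J^\theta(t,X_t)+R_t$.

**Lemma 5.** *There are random variables $D_i\ge0$ with $ED_i^2\le K'\eta^2$ such that, for all $\theta,\theta'$,*

$$\int_{I_i}\Big(|\hat\kappa_i^{\theta,\theta'}-\kappa^{\theta,\theta'}(z_t)|+|\hat u_i^{\theta,\theta'}-u^{\theta,\theta'}(z_t)|\Big)^2dt\le\tau D_i^2, \tag{9}$$

$$\Big|\tau\delta_i^\theta-\int_{I_i^+}e^\theta(z_t)\,dt-M_i^\theta\Big|\le\tau D_i. \tag{10}$$

**Proof.** Fix a block, and write $\sigma_i=\sigma(z_i)$ and $\xi_l=\xi_{i,l}$.

*Movement of the state.* Let $O_t=1\wedge(|t-t_i|+|X_t-x_i|)$ and $O^2=\tau^{-1}\int_{I_i}O_t^2dt$. The continuous part of $X_t-x_i$ has second moment at most $K'\tau$. The square of $1\wedge|X^J_t-X^J_{t_i}|$ is at most the sum of $1\wedge|y|$ over the jumps $y$ in the block, and this sum has mean at most $2\lambda\tau$. Hence $EO_t^2\le K'\tau$ and $EO^2\le K'\tau$. Each of $b_0,\sigma,\nabla J^\theta,q^\theta,\kappa^\theta$ and $u^{\theta,\theta'}$ changes by at most $K'O_t$ between $z_i$ and $z_t$.

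*Truncation.* Let $y_l$ and $y_l^J$ be the continuous and jump parts of the $l$th increment. Put $H=\tau^{-1}\sum_{l\le2m}|\xi_l-y_l|$. Projection onto a ball is 1-Lipschitz, so

$$|\xi_l-y_l|\le2(|y_l^J|\wedge v)+(|y_l|-v)_+ .$$

By subadditivity, $\sum_l|y_l^J|\wedge v$ is at most the sum of $|y|\wedge v$ over all jumps in the block. We have $(|y|\wedge v)^j\le v^{j-\alpha}(1\wedge|y|^\alpha)$ for $j=1,2$. Splitting the sum into its compensator and a martingale therefore bounds its second moment by $K'(\tau^2v^{2-2\alpha}+\tau v^{2-\alpha})$.

By the Burkholder–Davis–Gundy inequality, $E|y_l|^p\le K'\Delta^{p/2}$ for a fixed $p\ge2$. Choosing $p$ large in terms of $\varpi$ gives

$$E(|y_l|-v)_+^2\le v^{2-p}E|y_l|^p\le K'\Delta^3 .$$

These terms contribute at most $K'm^2\Delta^3/\tau^2=K'\Delta$ to $EH^2$. Thus $EH^2\le K'\eta^2$.

*Realized covariance.* Let $\Delta_lW$ be the $l$th Brownian increment. Let $\Xi$ and $G$ have columns $\xi_l/\sqrt\tau$ and $\Delta_lW/\sqrt\tau$ for $l\le m$, so that $\hat\Sigma_i=\Xi\Xi^\dagger$. Put

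$$D'=\|\Xi-\sigma_iG\|,\qquad D''=\|(GG^\dagger-\mathrm{Id})\sigma_i^\dagger\|.$$

Itô's isometry gives $E|y_l-\sigma_i\Delta_lW|^2\le K'\Delta\tau$. Hence $ED'^2\le2\tau EH^2+K'\tau\le K'\eta^2$. The entries of $G$ are independent $N(0,1/m)$ variables, independent of $\sigma_i$. Therefore $E(GG^\dagger-\mathrm{Id})^2=(d'+1)\mathrm{Id}/m$, and $ED''^2\le K^2(d'+1)/m$.

For a nonzero vector $g$,

$$\big||G^\dagger g|-|g|\big|=\frac{|g^\dagger(GG^\dagger-\mathrm{Id})g|}{|G^\dagger g|+|g|}\le|(GG^\dagger-\mathrm{Id})g| .$$

It follows that $\big||\Xi^\dagger y|-|\sigma_i^\dagger y|\big|\le(D'+D'')|y|$ for all $y$. Consequently,

$$|\hat u_i^{\theta,\theta'}-u^{\theta,\theta'}(z_i)|\le K'(D'+D'').$$

If $D'+D''\le1$, then $\Xi$ and $\sigma_iG$ have operator norm at most $K+1$. In that case $\|\hat\Sigma_i-\Sigma(z_i)\|\le2(K+1)D'+KD''$, and so

$$|\hat\kappa_i^\theta-\kappa^\theta(z_i)|\le K'(D'+D'').$$

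If $D'+D''>1$, the same bound holds because of the clipping.

Take $D_i=K'(O+H+D'+D'')$. The preceding bounds give (9). For the TD error (7), inequality (10) follows from (2) and

$$\sum_{l>m}y_l=\int_{I_i^+}(b_0+\sigma\rho)(z_t)\,dt+\int_{I_i^+}\sigma(z_t)\,dW_t.$$

No continuity of $\rho$ or $r$ is used here. For the TD error (8), Itô's formula shows that the left side of (10) equals $|\int_{I_i^+}(q^\theta(z_t)-q^\theta(z_i))dt|$, which is at most $K'\tau O$. ∎

We next show that the winner of the tournament has a small test function.

**Lemma 6.** *We have $E\|\varphi^{\hat\theta}\|_\omega^2\le c_1\big(\varepsilon^2+E\|\mathcal Iw^{\hat\theta}\|_\omega^2\big)$.*

**Proof.** Define $\langle f,g\rangle_n=N^{-1}\sum_i\omega_i\int_{I_i^+}fg\,dt$, with norm $\|\cdot\|_n$. Functions of $z$ are evaluated at $z_t$, and $\hat\varphi$ and $D$ are regarded as constant on each block. Then $E\|D\|_n^2\le K'\eta^2$ and $E\|e^\circ\|_n^2\le\|e^\circ\|_\mu^2$.

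The variable $\hat\varphi_i^{\theta,\theta'}$ is known at time $t_i+\tau$ and is bounded by $2S/\sqrt T$. Within each episode, $\sum_i\omega_i\hat\varphi_i^{\theta,\theta'}M_i^\theta$ is therefore the terminal value of a martingale. By Assumption 2(iv), and Assumption 4(i) in the case (8), its jumps are at most $4S^2$. The predictable variations, summed over episodes, are at most $8S^2N\|\hat\varphi^{\theta,\theta'}\|_n^2$. Put

$$Z_1=\max_{\theta,\theta'}\Big\{\Big|\frac1N\sum_i\omega_i\hat\varphi_i^{\theta,\theta'}M_i^\theta\Big|-\frac18\|\hat\varphi^{\theta,\theta'}\|_n^2\Big\}.$$

Apply Lemma 4(a) with $s=1/(64S^2)$ and both signs. Independence of the episodes and Lemma 4(c) give $EZ_1\le64S^2\log(2|\Theta|^2)/N$. Also $Z_1\ge0$, as the pair $\theta=\theta'$ shows.

For any pair, write $\hat\varphi=\hat\varphi^{\theta,\theta'}$. By (10),

$$\Big|\mathcal E(\theta,\theta')-\langle\hat\varphi,e^\theta\rangle_n+\tfrac12\|\hat\varphi\|_n^2\Big|\le\|\hat\varphi\|_n\|D\|_n+\tfrac18\|\hat\varphi\|_n^2+Z_1. \tag{11}$$

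Taking $\theta=\theta^\circ$, applying the Cauchy–Schwarz inequality and maximizing over $\|\hat\varphi\|_n$, we obtain

$$\mathcal E(\hat\theta,\theta^\circ)\le\max_{\theta'}\mathcal E(\theta^\circ,\theta')\le(\|e^\circ\|_n+\|D\|_n)^2+Z_1, \tag{12}$$

where the first inequality uses the definition of $\hat\theta$.

Now consider the pair $(\hat\theta,\theta^\circ)$ and drop its superscripts. We have $e^{\hat\theta}=e^\circ+\kappa+\rho\cdot\sigma^\dagger\nabla w+\mathcal Iw$. The sample version of (5) is

$$\hat\varphi\,(\kappa+\rho\cdot\sigma^\dagger\nabla w)\ge|\hat\varphi|\big(|\hat\kappa|-|\hat\kappa-\kappa|-u\big)\ge\hat\varphi^2-|\hat\varphi|\big(|\hat\kappa-\kappa|+|\hat u-u|\big).$$

Together with (9) and (11), this gives

$$\mathcal E(\hat\theta,\theta^\circ)\ge\tfrac38\|\hat\varphi\|_n^2-\|\hat\varphi\|_n\big(\|e^\circ\|_n+\|\mathcal Iw\|_n+2\|D\|_n\big)-Z_1 .$$

Comparison with (12) yields

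$$\|\hat\varphi\|_n^2\le c\big(\|e^\circ\|_n^2+\|\mathcal Iw\|_n^2+\|D\|_n^2+Z_1\big). \tag{13}$$

It remains to pass to population norms. Write $P_nf=N^{-1}\sum_i\int_{I_i}\omega f(z_t)\,dt$, and put

$$Z_2=\max_\theta\Big\{\tfrac12\|\varphi^\theta\|_\omega^2-P_n\big[(\varphi^\theta)^2\big]\Big\},\qquad Z_3=\max_\theta\Big\{P_n\big[(\mathcal Iw^\theta)^2\big]-2\|\mathcal Iw^\theta\|_\omega^2\Big\}.$$

We have $|\varphi^\theta|\le2S/\sqrt T$ and $|\mathcal Iw^\theta|\le4S/\sqrt T$. Each episode therefore contributes at most $16S^2/N$ to either empirical sum. By Lemma 4(b) and (c), $EZ_2$ and $EZ_3$ are at most $16S^2\log|\Theta|/N$.

Since $|\hat\varphi-\varphi|\le|\hat\kappa-\kappa|+|\hat u-u|$, inequality (9) gives $P_n[\varphi^2]\le8\|\hat\varphi\|_n^2+4\|D\|_n^2$. Thus

$$\|\varphi\|_\omega^2\le16\|\hat\varphi\|_n^2+8\|D\|_n^2+2Z_2,\qquad\|\mathcal Iw\|_n^2\le2\|\mathcal Iw\|_\omega^2+Z_3 .$$

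Combining these bounds with (13) and taking expectations proves the lemma. ∎

Inequality (6) will bound the loss of the learned policy under a modified drift. The following lemma transfers such a bound to the true drift at the cost of an absolute constant. This is what preserves the sharp exponent.

**Lemma 7.** *Let $Y$ be a continuous martingale with $Y_0=0$ and $d\langle Y\rangle_t\le\beta^2dt$, and put*

$$L_{s,t}=\exp\big(Y_t-Y_s-\tfrac12(\langle Y\rangle_t-\langle Y\rangle_s)\big).$$

*Let $g\ge0$ be bounded and progressively measurable, and let $U_s=E[\int_s^TL_{s,t}g_t\,dt\mid\mathcal F_s]$. If $(EU_s^2)^{1/2}\le\epsilon e^{-\beta^2s/2}$ for every $s$, then $E\int_0^Tg_t\,dt\le c\,\epsilon$.*

**Proof.** We construct a positive combination of the densities $L_{s,t}$ that never falls below one. Let $\Psi(\ell)=4(1/\ell-1)_+$, and consider

$$d\ell_t=\beta^2\Psi(\ell_t)\,dt+dY_t-\tfrac12d\langle Y\rangle_t,\qquad\ell_0=1 .$$

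The function $\Psi$ is locally Lipschitz on $(0,\infty)$ and vanishes on $[1,\infty)$. Hence there is a unique adapted solution until $\ell$ reaches zero. By Itô's formula, the drift of $\ell^{-2}$ is at most

$$\beta^2\big(-2\ell^{-3}\Psi(\ell)+\ell^{-3}+3\ell^{-4}\big).$$

The bracket is at most $4$ for $\ell\ge1$. For $\ell<1$ it equals $9\ell^{-3}-5\ell^{-4}$, which is at most $6$. Stopping when $\ell=1/j$ and letting $j\to\infty$ shows that $\ell$ never reaches zero and that $E\ell_t^{-2}\le1+6\beta^2t$.

Put $\Lambda=e^\ell\ge1$ and $\upsilon=\beta^2\Psi(\ell)e^\ell$, so that $0\le\upsilon\le4e\beta^2/\ell$. Then $d\Lambda=\upsilon\,dt+\Lambda\,dY$, and variation of constants gives

$$\Lambda_t=eL_{0,t}+\int_0^t\upsilon_sL_{s,t}\,ds .$$

By Fubini's theorem and the Cauchy–Schwarz inequality,

$$
\begin{aligned}
E\int_0^Tg_t\,dt&\le E\int_0^T\Lambda_tg_t\,dt=e\,EU_0+\int_0^TE[\upsilon_sU_s]\,ds\\
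&\le e\epsilon+4e\epsilon\int_0^\infty\sqrt{1+6y}\;e^{-y/2}dy .
\end{aligned}
$$

The last integral is finite. ∎

**Lemma 8.** *Fix $\theta\in\Theta$, and write $w=w^\theta$ and $\chi=\chi^\theta$.*

*(a) For every $(s,x)$ and every weight $\omega$ with $\gamma\ge0$,*

$$w(s,x)^2\le\Big(\int_s^T\frac{e^{\beta^2(t-s)}}{\omega(t)}\,dt\Big)\int\omega\chi^2\,d(\mu^\theta_{s,x}+\mu^\circ_{s,x}).$$

*(b) Under the policy $\pi^\theta$ started from $p_0$,*

$$-E\int_0^TA^\circ(t,X_t,\pi_t)\,dt\le c\sqrt{C\Gamma}\,\|\chi\|_\mu .$$

**Proof.** By (6),

$$(\mathcal L+\mathcal I)w=\chi+q^\theta-q^\circ+\psi,\qquad|\psi|\le\beta|\sigma^\dagger\nabla w| .$$

Consider any policy and any starting point. Let $M^c$ be the continuous martingale part of $w(t,X_t)$. Then $d\langle M^c\rangle_t=n_t^2dt$, where $n_t^2=\int|\sigma^\dagger\nabla w|^2d\pi_t$. Jensen's inequality gives $|\bar\psi_t|\le\beta n_t$. Define

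$$dY_t=-\bar\psi_t\,n_t^{-2}\,1_{\{n_t>0\}}\,dM_t^c .$$

Then $d\langle Y\rangle_t\le\beta^2dt$ and $d\langle M^c,Y\rangle_t=-\bar\psi_t\,dt$.

Let $L$ be as in Lemma 7. Under the measure with density process $L$, Girsanov's theorem removes $\bar\psi$ from the drift of $w(t,X_t)$. The jump compensator is unchanged because $Y$ is continuous. The remaining local martingale has bounded predictable variation, so it is a martingale. Since $w(T,\cdot)=0$,

$$w(s,X_s)=-E\Big[\int_s^TL_{s,t}\big(\bar\chi_t+\bar q_t^\theta-\bar q_t^\circ\big)dt\,\Big|\,\mathcal F_s\Big]. \tag{14}$$

Moreover, $E[L_{s,t}^2\mid\mathcal F_s]\le e^{\beta^2(t-s)}$. The Cauchy–Schwarz inequality gives

$$\Big(E\Big[\int_s^TL_{s,t}|\bar\chi_t|\,dt\,\Big|\,\mathcal F_s\Big]\Big)^2\le\Big(\int_s^T\frac{e^{\beta^2(t-s)}}{\omega(t)}dt\Big)\,E\Big[\int_s^T\omega(t)\overline{\chi^2}_t\,dt\,\Big|\,\mathcal F_s\Big]. \tag{15}$$

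Under $\pi^\theta$ we have $\bar q^\theta-\bar q^\circ=-A^\circ\ge0$, so (14) and (15) bound $w(s,x)$ from above. Under $\pi^\circ$ we have $\bar q^\theta-\bar q^\circ=A^\theta\le0$, so they bound $w(s,x)$ from below. This proves (a).

For (b), take $\omega=1$ and note that $\int_s^Te^{\beta^2(t-s)}dt\le\Gamma e^{-\beta^2s}$. Run $\pi^\theta$ from $p_0$, put $g_t=-A^\circ(t,X_t,\pi_t)\in[0,2K]$, and define $U_s$ as in Lemma 7. By (14),

$$0\le U_s\le-w(s,X_s)+E\Big[\int_s^TL_{s,t}|\bar\chi_t|\,dt\,\Big|\,\mathcal F_s\Big].$$

Apply the lower bound on $w$ to the first term and (15) to the second. This gives

$$U_s\le\sqrt\Gamma\,e^{-\beta^2s/2}\bigg\{\Big(\int\chi^2d\mu^\circ_{s,X_s}\Big)^{1/2}+\Big(E\Big[\int_s^T\overline{\chi^2}_t\,dt\,\Big|\,\mathcal F_s\Big]\Big)^{1/2}\bigg\}.$$

By Assumption 3, each quantity under a square root in the braces has mean at most $C\|\chi\|_\mu^2$. For the first, we use the policy that switches from $\pi^\theta$ to $\pi^\circ$ at time $s$. For the second, we use $\pi^\theta$ itself. Lemma 7 now applies with $\epsilon=2\sqrt{C\Gamma}\,\|\chi\|_\mu$. ∎

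**Proof of Theorem 1.** Here $\chi^\theta=\varphi^\theta$ and $\omega=1$, so Lemma 6 gives

$$E\|\chi^{\hat\theta}\|_\mu^2\le c_1\varepsilon^2. \tag{16}$$

Apply (3), with the candidate $\theta^\circ$, to both $\pi$ and $\pi^{\hat\theta}$. Since $A^\circ\le0$, Lemma 8(b) yields

$$V(\pi)-V(\pi^{\hat\theta})\le c\sqrt{C\Gamma}\,\|\chi^{\hat\theta}\|_\mu+\int|e^\circ|\,d\big(\mu^\pi+\mu^{\pi^{\hat\theta}}\big).$$

The last term vanishes if $e^\circ\equiv0$. If $\mu^\pi\le C\mu$, it is at most $2\sqrt{CT}\,\|e^\circ\|_\mu$. Since $T\le\Gamma$, part (a) follows from (16).

For part (b), integrate Lemma 8(a), with $\omega=1$, against $p$. Assumption 3 gives $\|w^{\hat\theta}(s,\cdot)\|_{L^2(p)}^2\le2C\Gamma\|\chi^{\hat\theta}\|_\mu^2$, and (16) completes the proof. ∎

**Proof of Theorem 2.** Since $\gamma>\beta^2$,

$$\omega(s)\int_s^T\frac{e^{\beta^2(t-s)}}{\omega(t)}\,dt\le\frac1{\gamma-\beta^2}.$$

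The Cauchy–Schwarz inequality also gives

$$(\mathcal Iw)^2(z)\le2\lambda\int\big(w(t,x)^2+w(t,x+y)^2\big)\,\nu(z,dy).$$

Multiply the latter by $\omega$ and integrate against $\mu$. By Lemma 8(a) and Assumption 4(ii), every $\theta$ satisfies

$$\|\mathcal Iw^\theta\|_\omega^2\le\frac{4\lambda C'}{\gamma-\beta^2}\|\chi^\theta\|_\omega^2=\frac4{c_2}\|\chi^\theta\|_\omega^2 .$$

Lemma 6 then gives

$$E\|\chi^{\hat\theta}\|_\omega^2\le2E\|\varphi^{\hat\theta}\|_\omega^2+2E\|\mathcal Iw^{\hat\theta}\|_\omega^2\le2c_1\varepsilon^2+\frac{8(c_1+1)}{c_2}E\|\chi^{\hat\theta}\|_\omega^2 .$$

All terms are finite. For $c_2\ge16(c_1+1)$ we conclude that $E\|\chi^{\hat\theta}\|_\omega^2\le4c_1\varepsilon^2$. Since $\omega\ge e^{-\gamma T}$, it follows that $E\|\chi^{\hat\theta}\|_\mu^2\le4c_1e^{\gamma T}\varepsilon^2$. The proof of Theorem 1 now applies with this bound in place of (16). ∎

**Proof of Theorem 3.** Both parts use one construction. Its parameters are a rational number $p\in(0,1)$ with $pC\ge6$, an integer $k$, an amplitude $\varepsilon_0$, two generators $\mathcal K_0,\mathcal K_1$ on $\mathbb R$, and a function $F(t,\zeta)\ge0$. The function $F$ is smooth and bounded, has bounded derivatives, and satisfies $F(1,\cdot)=0$. The parameters are chosen in Steps 5 and 6.

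*Step 1: the models.* Write the state as $(j,y,\zeta,x)$, and let $\mathcal A=\{-1,1\}$. The task $j$ and the label $y$ do not move. The position follows the known drift $dx=a\,dt$.

Let $\mathcal P\subset\{1,\dots,M\}$ be an unknown set of size $pM$. A label has type $\iota=1$ if it lies in $\mathcal P$, and type $\iota=0$ otherwise. The coordinate $\zeta$ has generator $\mathcal K_\iota$. The reward noise is a standard Brownian motion independent of the state.

Under $p_0$ the coordinates are independent. The task is uniform on $\{1,\dots,k\}$, the label is uniform on $\mathcal P$, $\zeta=0$, and $x$ is uniform on $[-1,1]$. Let $\zeta^*$ denote the process with generator $\mathcal K_1$ started at zero, and put

$$f=-\big(\partial_t+p\mathcal K_1+(1-p)\mathcal K_0\big)F,\qquad m_1=E\int_0^1F(t,\zeta_t^*)\,dt,\qquad m_2=E\int_0^1f(t,\zeta_t^*)^2dt .$$

Let $\Theta=\{-1,1\}^k$. Using translates of one smooth nonnegative bump with disjoint supports, extend $\theta$ to a function $\tilde\theta$ on $\mathbb R$ with $\tilde\theta(j)=\theta_j$ and $\tilde\theta(0)=0$. Let $\tilde x$ be a smooth, compactly supported function of $x$ that equals $x$ on $[-4,4]$. Define

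$$J^\theta=\varepsilon_0\tilde\theta(j)F(t,\zeta)\,\tilde x,\qquad q^\theta=\varepsilon_0F(t,\zeta)\big(\tilde\theta(j)a-|\tilde\theta(j)|\big),\qquad h=0.$$

The greedy policy plays $a=\theta_j$ in task $j$. For small $\varepsilon_0$, Assumption 2 holds with $K=S=1$, and so does Assumption 4(i) with $\lambda=1$.

In the model indexed by $(\theta,\mathcal P)$, define $r=q^\theta-(\mathcal L+\mathcal I)J^\theta$, so that $e^\theta\equiv0$. For $j=0$ the reward is zero. For $j\in\{1,\dots,k\}$ and $|x|\le4$, it is

$$r=-\varepsilon_0F+\theta_js_\iota,\qquad s_\iota=-\varepsilon_0x(\partial_t+\mathcal K_\iota)F,\qquad ps_1+(1-p)s_0=\varepsilon_0xf. \tag{17}$$

By (3), the loss of a policy is $\varepsilon_0E\int_0^1F(t,\zeta_t)(1-\theta_j\bar a_t)\,dt$. Condition on the task $j$ and on the label $y^*\in\mathcal P$ of the test episode. The dynamics then depend on neither $\theta$ nor $\mathcal P$. The conditional loss is therefore a function $\mathrm{Loss}_j(\pi,y^*,\theta_j)\ge0$, and

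$$\mathrm{Loss}_j(\pi,y^*,1)+\mathrm{Loss}_j(\pi,y^*,-1)=2\varepsilon_0m_1. \tag{18}$$

*Step 2: the data.* There are $n=N/(2\tau)$ independent episodes of one block each. Put $p'=6/(pC)\le1$. In each block, the following are drawn independently:

- the start $t_i$, uniform on $\{0,2\tau,\dots,1-2\tau\}$, together with $\zeta$ drawn from the law of $\zeta^*_{t_i}$;
- the task, equal to $0$ with probability $1-p'$ and otherwise uniform on $\{1,\dots,k\}$;
- the label, uniform on $\{1,\dots,M\}$;
- the position, uniform on $[-3,3]$, and the action, uniform on $\mathcal A$.

Consider a policy from Assumption 3. Given $(t,j,y,\zeta)$, its position is supported in $[-2,2]$ and has density at most $1/2$. In the data, the event $\{j\ge1,\ y\in\mathcal P\}$ has probability $pp'$. On this event, $(t,j,y,\zeta)$ has the same law as under the policy, and $(x,a)$ has conditional density $1/12$ on $[-2,2]\times\mathcal A$. Hence Assumption 3 holds with constant $6/(pp')=C$.

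*Step 3: hiding the types.* Draw $\theta$ and $\mathcal P$ uniformly and independently. After averaging over $\mathcal P$, the test label $y^*$ and the $n$ data labels are independent and uniform. They are distinct with probability tending to one as $M\to\infty$. Given distinct labels, the types of the data labels are drawn without replacement from $M-1$ items, of which $pM-1$ have type $1$.

Consider the ideal experiment in which the types of the data labels are independent Bernoulli$(p)$ variables, independent of all labels. Its total variation distance from the actual experiment, with $y^*$ included, tends to zero. By (18) the loss is bounded. It therefore suffices to bound the Bayes loss in the ideal experiment and then take $M$ large.

*Step 4: the information in the data.* Fix $j$ and all signs other than $\theta_j$. Let $P_\pm$ be the law of one continuously observed block in the ideal experiment when $\theta_j=\pm1$. Let $P_0$ be the law obtained by deleting the term $\theta_js_\iota$ from (17) in task $j$. The path of the state has the same law under all three measures. Let $\hat p_\iota$ be the posterior probability of type $\iota$ given this path.

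Outside task $j$, we have $dP_\pm/dP_0=1$. In task $j$,

$$\frac{dP_\pm}{dP_0}=\sum_\iota\hat p_\iota\exp\Big(\pm\int_{I_i}s_\iota\,d\widetilde W-\frac12\int_{I_i}s_\iota^2dt\Big),$$

where, under $P_0$, $\widetilde W$ is a Brownian motion independent of the state. Given the path of the state, the second moment of this ratio is

$$\sum_{\iota,\iota'}\hat p_\iota\hat p_{\iota'}\exp\Big(\int_{I_i}s_\iota s_{\iota'}\,dt\Big)=1+\int_{I_i}\Big(\sum_\iota\hat p_\iota s_\iota\Big)^2dt+O(\tau^2).$$

For both choices of generators below, $\hat p_1\to p$ in probability as $\tau\to0$, and the movement of the state within a block tends to zero in probability. The functions $s_\iota$ are bounded and uniformly continuous on $\{|x|\le4\}$. The starting position has second moment $3$. By (17) and bounded convergence, the chi-squared divergence satisfies

$$\lim_{\tau\to0}\;n\,D_{\chi^2}(P_\pm\|P_0)=\frac{3Np'\varepsilon_0^2m_2}k. \tag{19}$$

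Suppose that this limit is at most $1/10$. For small $\tau$, we then have $D_{\chi^2}(P_\pm^{\otimes n}\|P_0^{\otimes n})\le e^{1/5}-1<1/4$. Total variation is at most half the square root of this divergence. Hence the total variation distance between $P_+^{\otimes n}$ and $P_-^{\otimes n}$ is at most $1/2$.

By (18), the Bayes loss in each task is at least $\varepsilon_0m_1/2$. Averaging over tasks and using Step 3, we find that for large $M$ every algorithm has some model $(\theta,\mathcal P)$ in which

$$\sup_\pi V(\pi)-E\,V(\hat\pi)\ge\varepsilon_0m_1/4. \tag{20}$$

*Step 5: proof of (a).* Take $p=1/\lceil B^2\rceil$, so that $pC\ge6$, and

$$\mathcal K_1=-B\partial_\zeta+\tfrac12\partial_\zeta^2,\qquad\mathcal K_0=B\partial_\zeta+\tfrac12\partial_\zeta^2 .$$

Assumption 1 holds. The likelihood ratio between the two types on one block is $\exp(-2B(\zeta_{t_i+2\tau}-\zeta_{t_i}))$, which tends to one in probability, as Step 4 requires.

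The averaged drift is $B(1-2p)$. It exceeds the drift of $\zeta^*$ by $\beta_0=2B(1-p)$. Note that $3\le\beta_0\le2B$ and $\beta_0^2\ge4B^2-8$. Let

$$f_*(t,\zeta)=\exp\big(\beta_0(\zeta+Bt)-\beta_0^2t/2\big).$$

For $f\in C_c^\infty((0,1)\times\mathbb R)$ with $0\le f\le f_*$, and a scalar Brownian motion $W$, put

$$F(t,\zeta)=E\int_t^1f\big(s,\ \zeta+B(1-2p)(s-t)+W_{s-t}\big)\,ds .$$

This $F$ has the required regularity, and it is related to $f$ as in Step 1. We have

$$m_2\le\int_0^1e^{\beta_0^2t}dt\le e^{\beta_0^2}/\beta_0^2 .$$

As $f$ increases to $f_*$, monotone convergence gives

$$m_1\uparrow\int_0^1\!\!\int_t^1e^{\beta_0^2(s-t)}\,ds\,dt=\frac{e^{\beta_0^2}-1-\beta_0^2}{\beta_0^4}.$$

Fix $f$ so that $m_1\ge e^{\beta_0^2}/(2\beta_0^4)$, and take

$$\varepsilon_0^2=\frac{k\beta_0^2e^{-\beta_0^2}}{30Np'} .$$

Then the limit (19) is at most $1/10$. For large $N$, the amplitude $\varepsilon_0$ is small enough for Step 1. By (20), the loss is at least

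$$c\,\beta_0^{-3}e^{\beta_0^2/2}\sqrt{pCk/N}\ge c\,B^{-4}e^{2B^2}\sqrt{C\log|\Theta|/N}.$$

*Step 6: proof of (b).* Take $k=1$, $p=1/2$, $\sigma=0$, and

$$\mathcal K_1=0,\qquad\mathcal K_0g(\zeta)=g(\zeta+1)-g(\zeta).$$

Then $\zeta^*\equiv0$. A block contains no jump with probability tending to one, and on that event $\hat p_1=1/(1+e^{-2\tau})\to1/2$. Let

$$F(t,\zeta)=(1-t)^2+4(1-t)\sin^2(\pi\zeta/2).$$

We compute $f(t,0)=2(1-t)-\tfrac12\cdot4(1-t)=0$. Thus $m_2=0$, while $m_1=1/3$. The limit (19) is zero for every $N$, so $\varepsilon_0$ can be taken to be a small absolute constant. Inequality (20) gives a loss of at least $\varepsilon_0/12$. ∎
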